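# $C^{1,1}$ vector optimization problems and optimality conditions with a single generalized Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual second-order necessary conditions for $C^{1,1}$ vector optimization let the generalized Hessian change with the direction. We consider unconstrained finite-dimensional problems ordered by a closed convex pointed cone with nonempty interior. We determine all first-order data for which weak efficiency guarantees that one generalized Hessian satisfies the classical multiplier condition in every critical direction. This happens in exactly three cases: the critical cone has dimension at most one; the multipliers form a ray and the critical cone is ellipsoidal; the multipliers span a plane and the critical cone is a subspace. For arbitrary data we prove a rule with one multiplier and one Hessian on a subspace of the kernel of the derivative, with a sharp bound on its codimension. The positive results hold for a subset of Clarke's generalized Hessian built from Riemann derivatives.

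**Keywords:** vector optimization, generalized Hessian, Riemann derivatives, second-order multiplier rules, S-lemma.

## 1. Introduction

Hiriart-Urruty, Strodiot and Hien Nguyen (1984) based the second-order theory of $C^{1,1}$ optimization on replacing the missing Hessian by a compact convex set of matrices. Guerraggio and Luc (2001, 2003) carried this over to vector problems, and Ginchev, Guerraggio and Rocca (2004) sharpened their conditions with a set-valued Riemann derivative. These necessary conditions treat one direction at a time: for each critical direction, some generalized second derivative has the right sign. Much of the smooth theory cannot be stated in this form, because semidefiniteness, copositivity, the Morse index and the S-lemma concern one matrix. It is therefore natural to ask when a single generalized Hessian satisfies the classical condition in all critical directions.

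For an unconstrained scalar problem this is always so, by the maximum principle of Bony (1967) and Jensen (1988); see also Ioffe, Penot (1997). Barbet, Daniilidis and Soravia (2010) showed that a related statement, on smooth minorants, already fails in two variables. For smooth problems with several multipliers, the classical tools are the lemma of Yuan (1990), the S-lemma (see Pólik, Terlaky, 2007), and the index conditions presented in Arutyunov (2000) and Agrachev, Sachkov (2004), which Arutyunov and Karamzin (2006) refined for abnormal problems. These tools concern quadratic maps, whereas the second-order part of a $C^{1,1}$ map need not be quadratic, even, or homogeneous.

In this paper the question is settled for unconstrained finite-dimensional problems and every closed convex pointed ordering cone with nonempty interior. Fix the first derivative. Let $K$ be the critical cone and $d\ge1$ the dimension of the cone of multipliers. Theorem 5.1 states that a single generalized Hessian exists at every local weakly efficient solution with these data if and only if

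- $\dim K\le 1$, or
- $d=1$ and $K$ is ellipsoidal, that is, isomorphic to the product of a subspace and a possibly trivial Lorentz cone, or
- $d=2$ and $K$ is a subspace.

In these cases a single multiplier suffices too. The second case is governed by a Dirichlet eigenvalue (Theorem 4.1) and leads to a characterization of ellipsoidal cones (Theorem 4.2).

Two weaker rules hold for all data. One concerns directions that depend continuously on the Hessian (Theorem 3.1). The other gives one multiplier and one Hessian that is semidefinite on a subspace of codimension at most $\max\{d-2,0\}$ in the kernel of the derivative (Theorem 3.2), and this bound cannot be lowered in general.

## 2. Preliminary concepts

We write $|\cdot|$ for Euclidean norms and $\lambda y$ for the scalar product. "Homogeneous" means positively homogeneous of degree two, unless another degree is specified. A function $f:\mathbf R^m\to\mathbf R^n$ is of class $C^{1,1}$ at $x^0$ if $f'$ exists and is Lipschitz near $x^0$. Where $f'$ is differentiable, $f''(x)$ is a symmetric bilinear map. Clarke's generalized Hessian is
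$$\partial^2f(x^0)=\operatorname{cl\,conv}\{\lim f''(x_i):x_i\to x^0,\ f''(x_i)\text{ exists}\}.$$
The Riemann derivative $f''_R(x^0,u)$ of Ginchev, Guerraggio, Rocca (2004) is the set of cluster points, as $t\to0^+$, of
$$\Delta^2_Rf(x^0,t,u)=\frac{f(x^0+2tu)-2f(x^0+tu)+f(x^0)}{t^2}.$$

Let $\mathcal H$ be a compact convex set of symmetric bilinear maps. Denote by $\mathcal F(\mathcal H)$ the class of globally defined maps $\phi$ with Lipschitz derivative and $\phi''\in\mathcal H$ almost everywhere. A continuous map belongs to this class exactly when its mollifications satisfy $\phi_\varepsilon''(x)\in\mathcal H$ for all $x$ and $\varepsilon$. This yields the following properties.

(i) The class is invariant under translations and under $\phi\mapsto t^{-2}\phi(t\,\cdot)$, and it is closed under locally uniform limits. Its members with $\phi(0)=0$, $\phi'(0)=0$ satisfy $|\phi(x)|\le M|x|^2$ and $|\phi'(x)|\le M|x|$, with $M=M(\mathcal H)$. They form a compact set for local $C^1$ convergence.

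(ii) If $\phi\in\mathcal F(\mathcal H)$, then $\phi''(z)\in\mathcal H$ wherever it exists. Hence $\partial^2\phi(z)\subseteq\mathcal H$ for all $z$.

(iii) If $\phi\in\mathcal F(\mathcal H)$ and $P,Q$ are linear, then $Q\circ\phi\circ P\in\mathcal F(\{QH(P\cdot,P\cdot):H\in\mathcal H\})$. In particular, we may restrict to subspaces.

The next lemma is a form of the Bony–Jensen principle. We include a proof for completeness.

**LEMMA 2.1** *Let $\psi\in\mathcal F(\mathcal H)$ be real-valued, with $\psi(w)\ge\psi(0)-o(|w|^2)$ as $w\to0$. Then $\mathcal H$ contains a positive semidefinite form.*

*Proof.* Otherwise, separation gives a positive semidefinite matrix $A$ with $\operatorname{tr}(AH)\le-1$ on $\mathcal H$. Let $Z$ be a centred Gaussian vector with covariance $A$. Then
$$\frac d{dt}\mathbf E\,\psi_\varepsilon(\sqrt t Z)=\frac12\mathbf E\operatorname{tr}\big(A\psi_\varepsilon''(\sqrt tZ)\big)\le-\frac12 ,$$
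so $\mathbf E\,\psi(\sqrt tZ)-\psi(0)\le-t/2$. On the other hand $\psi'(0)=0$, so $|\psi(w)-\psi(0)|\le M|w|^2$. Fatou's lemma now gives $\liminf_{t\to0^+}t^{-1}(\mathbf E\,\psi(\sqrt tZ)-\psi(0))\ge0$, a contradiction. ■

For $f$ of class $C^{1,1}$ at $x^0$, put
$$f_t(u)=\frac{f(x^0+tu)-f(x^0)-tf'(x^0)u}{t^2}.$$
By the Arzelà–Ascoli theorem, every sequence $t_j\to0^+$ has a subsequence along which $f_{t_j}$ converges locally in $C^1$.

**DEFINITION 2.1** *The limits $\phi$ of such sequences are the tangent maps of $f$ at $x^0$. The Riemann Hessian of $f$ at $x^0$ is*
$$\partial_R^2f(x^0)=\operatorname{cl\,conv}\{\phi''(z):\phi\text{ is a tangent map and }\phi''(z)\text{ exists}\}.$$

**REMARK 2.1** *Only Riemann quotients are needed to define this set. Since $\Delta_R^2f(x^0,t,u)=f_t(2u)-2f_t(u)$, along a sequence defining $\phi$ the quotients converge to $R(u)=\phi(2u)-2\phi(u)$. Conversely, $\phi(u)=\sum_{i\ge1}2^{i-1}R(2^{-i}u)$. This is the dyadic identity used by Ginchev, Guerraggio and Rocca (2004), which goes back to Marcinkiewicz, Zygmund (1936).*

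**THEOREM 2.1** *The set $\partial^2_Rf(x^0)$ is nonempty, compact, convex and contained in $\partial^2f(x^0)$. It is a singleton if and only if $f''(x^0)$ exists. Every tangent map belongs to $\mathcal F(\partial^2_Rf(x^0))$, and $f''_R(x^0,u)\subseteq\{H(u,u):H\in\partial_R^2f(x^0)\}$.*

*Proof.* We have $f_t''(z)=f''(x^0+tz)$, whose distance from $\partial^2f(x^0)$ tends to zero uniformly for bounded $z$. Mollifying and passing to the limit, we see that tangent maps belong to $\mathcal F(\partial^2f(x^0))$. By (ii), $\partial_R^2f(x^0)\subseteq\partial^2f(x^0)$, and by definition tangent maps belong to $\mathcal F(\partial^2_Rf(x^0))$.

The set equals $\{H\}$ exactly when the only tangent map is $\frac12H(u,u)$. This means that $f_t'(u)\to H(u,\cdot)$ locally uniformly, that is, $f''(x^0)=H$.

Finally, $\phi_\varepsilon(2u)-2\phi_\varepsilon(u)+\phi_\varepsilon(0)$ is an average of the values $\phi_\varepsilon''(su)(u,u)$. Letting $\varepsilon\to0$ gives the last inclusion. ■

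## 3. Necessary optimality conditions for weakly efficient solutions

Let $C\subset\mathbf R^n$ be a closed convex pointed cone with nonempty interior, and let $C^*$ be its positive dual. The point $x^0$ is a *local weakly efficient solution* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$. It is a *local efficient solution* if the same holds with $C\setminus\{0\}$ in place of $\operatorname{int}C$.

With $L=f'(x^0)$, the critical cone and the cone of multipliers are
$$K=\{u:Lu\in-C\},\qquad \Lambda=\{\lambda\in C^*:\lambda L=0\}.$$
Let $Y=\operatorname{span}\Lambda$ and $d=\dim Y$, and let $\pi$ be the orthogonal projection onto $Y$. For $d\geq1$, the cone
$$D=\{y\in Y:\lambda y\ge0\text{ for all }\lambda\in\Lambda\}$$
is pointed and has nonempty interior in $Y$, and its dual in $Y$ is $\Lambda$. The classical second-order condition on a bilinear map $H$ reads:
$$\text{for every }u\in K\text{ there is }\lambda\in\Lambda\setminus\{0\}\text{ with }\lambda H(u,u)\ge0.\tag{S}$$
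Call $u\in K$ a *descent direction* for $H$ if $\pi H(u,u)\in-\operatorname{int}D$. Then (S) says that $H$ has no descent direction.

The first two lemmas are standard second-order arguments, stated in the form we need.

**LEMMA 3.1** *Let $f$ be of class $C^{1,1}$ at a local weakly efficient solution $x^0$, and let $\phi$ be a tangent map. For every $u\in K$ there is $\lambda\in\Lambda\setminus\{0\}$ with $\lambda\phi(u)\ge0$. In particular $d\ge1$.*

*Proof.* Let $f_{t_j}\to\phi$. For every $w$,
$$f(x^0+t_ju+t_j^2w)-f(x^0)=t_jLu+t_j^2\big(Lw+\phi(u)+o(1)\big).$$
Since $Lu\in-C$, weak efficiency forces $Lw+\phi(u)\notin-\operatorname{int}C$. Separating $\phi(u)+\operatorname{Im}L$ from $-\operatorname{int}C$ gives $\lambda$. ■

**LEMMA 3.2** *Let $g$ be continuous and homogeneous. Suppose that for every $u\in K\setminus\{0\}$ there is $\lambda\in\Lambda$ with $\lambda g(u)>0$. Then $0$ is a local efficient solution for $f(x)=Lx+g(x)$.*

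*Proof.* Otherwise there are $x_j\to0$ with $x_j\ne0$, $f(x_j)\in-C$ and $x_j/|x_j|\to u$. Dividing by $|x_j|$ shows that $u\in K$. For the corresponding $\lambda$ we get $0\ge\lambda f(x_j)/|x_j|^2\to\lambda g(u)>0$, a contradiction. ■

**THEOREM 3.1** *Let $f$ be of class $C^{1,1}$ at a local weakly efficient solution $x^0$. For every continuous map $\sigma:\partial_R^2f(x^0)\to K$ there are $H\in\partial^2_Rf(x^0)$ and $\lambda\in\Lambda\setminus\{0\}$ with $\lambda H(\sigma(H),\sigma(H))\ge0$.*

*Proof.* Fix a tangent map $\phi$. The map
$$H\mapsto2\int_0^1(1-s)\,\phi_\varepsilon''(s\sigma(H))\,ds$$
sends $\partial_R^2f(x^0)$ continuously into itself. By Brouwer's theorem it has a fixed point $H_\varepsilon$. With $u_\varepsilon=\sigma(H_\varepsilon)$, Taylor's formula gives
$$H_\varepsilon(u_\varepsilon,u_\varepsilon)=2\big(\phi_\varepsilon(u_\varepsilon)-\phi_\varepsilon(0)-\phi_\varepsilon'(0)u_\varepsilon\big).$$
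A cluster point $H$, as $\varepsilon\to0$, satisfies $H(u,u)=2\phi(u)$ with $u=\sigma(H)$. Apply Lemma 3.1. ■

**REMARK 3.1** *Constant maps $\sigma$ give the second-order condition of Guerraggio and Luc (2001) for weakly efficient solutions, in multiplier form. The statement for arbitrary, possibly discontinuous, maps $\sigma$ is equivalent to the existence of one $H$ satisfying* (S).

**THEOREM 3.2** *Let $f$ be of class $C^{1,1}$ at a local weakly efficient solution $x^0$. There exist $\lambda\in\Lambda\setminus\{0\}$, $H\in\partial^2_Rf(x^0)$ and a subspace $W\subseteq\ker L$, of codimension at most $\max\{d-2,0\}$ in $\ker L$, such that*
$$\lambda H(w,w)\ge0\quad\text{for all }w\in W.$$

*Proof.* Fix a tangent map $\phi$, vectors $e\in\operatorname{int}D$ and $\lambda_0\in\Lambda\setminus\{0\}$, and $\varepsilon>0$. On $X=\ker L$ put
$$\psi(x)=\pi\phi(x)+\varepsilon|x|^2e.$$
Then $\psi\in\mathcal F(\mathcal H)$, where $\mathcal H$ consists of the restrictions to $X$ of $\pi H+2\varepsilon\langle\cdot,\cdot\rangle e$ with $H\in\partial_R^2f(x^0)$. It suffices to prove the assertion with an element of $\mathcal H$ in place of $H$. Indeed, we may then normalize $\lambda$ and let $\varepsilon\to0$ along a sequence for which $\lambda$, $H$ and $W$ converge.

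For $y\in Y$ let
$$\delta(y)=\operatorname{dist}(y,-D)=\max\{\lambda y:\lambda\in\Lambda,\ |\lambda|\le1\}.$$
By Lemma 3.1 there is $c>0$ such that
$$\delta(\psi(x))\ge c|x|^2\quad\text{for all }x\in X.\tag{1}$$
If $\lambda_0\psi\ge0$ on $X$, Lemma 2.1 gives the assertion with $W=X$. This is always the case when $d=1$.

Otherwise put
$$s=\inf\left\{\frac{\delta(\psi(x))}{-\lambda_0\psi(x)}:\lambda_0\psi(x)<0\right\},\qquad F(y)=\delta(y)+s\lambda_0y.$$
By (1) and the bound $|\psi(x)|\le M|x|^2$, we have $0<s<\infty$. Moreover $F\circ\psi\ge0$, and $F(\psi(x_j))/|x_j|^2\to0$ along a minimizing sequence $x_j$.

Pass to a subsequence for which $x_j/|x_j|\to z$ and $|x_j|^{-2}\psi(|x_j|\,\cdot)\to\chi\in\mathcal F(\mathcal H)$. As $F$ is positively homogeneous of degree one,
$$F\circ\chi\ge0,\qquad F(y)=0,\qquad\delta(y)\ge c,\qquad\text{where }y=\chi(z).$$

Outside $-D$ the function $\delta$ has a locally Lipschitz gradient, with values in $\Lambda$. Hence $F$ is of class $C^{1,1}$ near $y$, and $\lambda=F'(y)\in\Lambda\setminus\{0\}$, since $\Lambda$ is pointed. Homogeneity gives $\lambda y=0$, and also $F(ty)=0$ and $F'(ty)=\lambda$ for $t>0$. Expanding $F$ at the point of $\mathbf Ry$ nearest to $y'$, we obtain
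$$F(y')\le\lambda y'+M'\operatorname{dist}(y',\mathbf Ry)^2\quad\text{for }y'\text{ near }y.\tag{2}$$

Since $z$ minimizes $F\circ\chi$, the range of $\chi'(z)$ lies in the hyperplane $\lambda^\perp$ of $Y$. This hyperplane contains $y\neq0$. Therefore
$$W=\{w\in X:\chi'(z)w\in\mathbf Ry\}$$
has codimension at most $d-2$ in $X$. For $w\in W$ we have $\operatorname{dist}(\chi(z+w),\mathbf Ry)=O(|w|^2)$. Thus (2) gives
$$\lambda\chi(z+w)\ge-O(|w|^4),\qquad\lambda\chi(z)=0.$$
Lemma 2.1, applied on $W$, completes the proof. ■

For twice differentiable $f$, $L=0$ and $C=\mathbf R^2_+$, Theorem 3.2 is Yuan's lemma. The next example shows that the bound on the codimension is attained for every $d\ge2$.

**EXAMPLE 3.1** *Let $C=\{(s,y)\in\mathbf R\times\mathbf R^m:s\ge|y|\}$ and $f(x)=(-|x|^2,|x|x)$. The values of $f$ lie on the boundary of $-C$, so $0$ is weakly efficient. Here $L=0$ and $d=m+1$. Up to a positive factor, a nonzero multiplier has the form $\lambda=(1,a)$ with $|a|\le1$. For $x\neq0$ and $w\perp a$,*
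$$\lambda f''(x)(w,w)=-2|w|^2+\frac{ax}{|x|}\Big(|w|^2-\frac{(xw)^2}{|x|^2}\Big)\le-|w|^2 .$$
*The same bound holds for every $H\in\partial^2f(0)$. So $\lambda H$ can be nonnegative only on subspaces of codimension at least $m-1=d-2$.*

## 4. Necessary conditions with a unique multiplier

In this section $\Lambda$ is a ray, generated by $\lambda$, and $X=\operatorname{span}K$ has dimension $k\ge2$. We identify $X$ with $\mathbf R^k$, and denote by $S$ its unit sphere and by $\Delta_S$ the spherical Laplacian. For a closed convex cone $\Gamma\subseteq X$ with nonempty interior, put
$$\mu(\Gamma)=\inf\Big\{\int_S|\nabla v|^2:\ v\in H^1(S),\ \int_Sv^2=1,\ v=0\text{ a.e. outside }\Gamma\Big\}.$$
This is the first Dirichlet eigenvalue of $S\cap\operatorname{int}\Gamma$.

**LEMMA 4.1** *Let $\rho=\operatorname{dist}(\cdot,\Gamma)$, and let $\mu_N$ be the first eigenvalue of $-\Delta_S+N\rho$ on $S$. Then $\mu_N\to\mu=\mu(\Gamma)$ as $N\to\infty$. Moreover, there is a nonzero $v\ge0$ in $H^1(S)$, vanishing outside $\Gamma$, such that $\nu=\Delta_Sv+\mu v$ is a nonnegative measure supported in $\Gamma$.*

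*Proof.* Let $v_N$ be the positive first eigenfunctions, normalized in $L^2$. They are of class $C^2$, and
$$\int|\nabla v_N|^2+N\int\rho v_N^2=\mu_N\le\mu.$$
A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $v\ge0$, which vanishes outside $\Gamma$. Lower semicontinuity and the monotonicity of $\mu_N$ give $\mu_N\to\mu$. The distribution $\nu$ is the limit of $N\rho v_N\ge0$, so it is a nonnegative measure. It vanishes outside $\Gamma$ because $v$ does. ■

For $C^2$ functions, (S) implies $\operatorname{tr}(A\,\lambda f''(x^0)|_X)\ge0$ for every $A$ in
$$\mathcal A(K)=\operatorname{cl\,conv}\{uu^T:u\in K\}.$$
The following theorem identifies the positive definite matrices $A$ for which such a test is valid in the class $C^{1,1}$.

**THEOREM 4.1** *Let $A$ be positive definite on $X$.*

(i) *Suppose $\mu(A^{-1/2}K)\le2k$. If $f$ is of class $C^{1,1}$ at a local weakly efficient solution $x^0$ with $f'(x^0)=L$, then $\operatorname{tr}(A\,\lambda H|_X)\ge0$ for some $H\in\partial_R^2f(x^0)$.*

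(ii) *Suppose $\mu(A^{-1/2}K)>2k$. Then there is a homogeneous $C^{1,1}$ map $g$ such that $0$ is a local efficient solution for $f=L+g$, while $\operatorname{tr}(A\,\lambda H|_X)<0$ for all $H\in\partial^2f(0)$.*

*Proof.* Put $\Gamma=A^{-1/2}K$ and $\mu=\mu(\Gamma)$.

(i) Let $\phi$ be a tangent map and put $\psi(x)=\lambda\phi(A^{1/2}x)$ on $X$. By Lemma 3.1, $\psi\ge0$ on $\Gamma$. If the assertion fails, then $\Delta\psi\le-c$ almost everywhere, for some $c>0$.

Take $v$ and $\nu$ from Lemma 4.1, and set $I(r)=\int_S\psi(r\theta)v(\theta)\,d\theta$. Then $I\ge0$, and
$$\int_Sv\,\Delta_S\psi(r\,\cdot)=\int_S\psi(r\,\cdot)\,d\nu-\mu I(r)\ge-2kI(r).$$
Write $\Delta$ in polar coordinates and integrate against $v$. For almost every $r$ we get
$$r\frac d{dr}\Big(\frac{I'}r+\frac{kI}{r^2}\Big)=I''+\frac{k-1}rI'-\frac{2k}{r^2}I\le-c\int_Sv .$$
Hence the locally Lipschitz function $I'/r+kI/r^2$ is unbounded on $(0,\infty)$. This contradicts the bounds $|\psi(x)|\le M|x|^2$ and $|\psi'(x)|\le M|x|$.

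(ii) Choose $N$ with $\mu_N>2k$, and put $\psi_0(r\theta)=r^2v_N(\theta)$. This function is of class $C^{1,1}$ and is positive outside the origin. Its Laplacian
$$\Delta\psi_0=(2k-\mu_N+N\rho(\theta))\,v_N(\theta)$$
is bounded on $X$, and is at most $-c<0$ on $\Gamma$.

The function $\rho^2$ is convex, homogeneous and of class $C^{1,1}$. It vanishes on $\Gamma$, and $\Delta\rho^2=2|\nabla\rho|^2+2\rho\Delta\rho\ge2$ almost everywhere outside $\Gamma$. So for large $M$, the function $\psi=\psi_0-M\rho^2$ is positive on $\Gamma\setminus\{0\}$ and satisfies $\Delta\psi\le-c$ almost everywhere.

Put $g(x)=\psi(A^{-1/2}Px)e$, where $P$ is the orthogonal projection onto $X$ and $\lambda e=1$. Lemma 3.2 and properties (ii), (iii) of Section 2 give the assertion. ■

**REMARK 4.1** *The threshold $2k$ is familiar from potential theory. The inequality $\mu(A^{-1/2}K)\le2k$ says that Brownian motion with covariance $A$, started inside $K$, has infinite expected exit time; see Burkholder (1977) and DeBlassie (1987). We do not use this fact.*

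**EXAMPLE 4.1** *Let $C=\mathbf R^4_+$ and $Lx=(0,-x_1,-x_2,-x_3)$, so that $K=\mathbf R^3_+$. The first Dirichlet eigenfunction of the octant is $x_1x_2x_3$, so $\mu(K)=12>6$. Hence there is an efficient solution at which every generalized Hessian of the Lagrangian has negative trace. For $C^2$ functions this is impossible.*

**DEFINITION 4.1** *A cone is ellipsoidal if it is linearly isomorphic to $\mathbf R^a\times\mathcal L^b$ for some $a,b\ge0$. Here $\mathcal L^0=\{0\}$, and $\mathcal L^b=\{y\in\mathbf R^b:y_1\ge(y_2^2+\dots+y_b^2)^{1/2}\}$ for $b\geq1$.*

A polyhedral cone is ellipsoidal exactly when it has at most two facets.

**THEOREM 4.2** *A closed convex cone $K\subseteq\mathbf R^k$ with nonempty interior, $k\geq2$, is ellipsoidal if and only if $\mu(A^{-1/2}K)\le2k$ for every positive definite $A\in\mathcal A(K)$.*

*Proof.* If $K$ is the whole space or a half-space, then $\mu(A^{-1/2}K)$ equals $0$ or $k-1$, and both statements hold. We exclude these cases from now on.

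Suppose $K$ is ellipsoidal. Then some quadratic form $q$ is positive on $\operatorname{int}K$ and zero on its boundary. Let $A\in\mathcal A(K)$ be positive definite. After a linear change of variables we may assume that $A$ is the identity. As $q\ge0$ on $K$, the relation $A\in\mathcal A(K)$ gives $\Delta q\ge0$. On $S$ we have $\Delta_Sq=\Delta q-2kq$. The Lipschitz function $v=q1_K$ therefore satisfies
$$\int_S|\nabla v|^2=-\int_Sv\,\Delta_Sq\le2k\int_Sv^2 ,$$
and so $\mu(K)\le2k$.

Conversely, suppose the eigenvalue condition holds. The dual cone of $K$ contains two independent functionals. Their product is an indefinite form that is nonnegative on $K$. Hence some positive definite matrix lies outside $\mathcal A(K)$. The cone $\mathcal A(K)$ also contains a positive definite matrix, because $K$ contains a basis. The segment joining these two matrices meets the boundary of $\mathcal A(K)$ at a positive definite matrix $A$.

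Again assume that $A$ is the identity. A supporting functional of $\mathcal A(K)$ at $A$ is a nonzero quadratic form $q$ with $q\ge0$ on $K$ and $\Delta q=0$. By the strong minimum principle, $q>0$ on $\operatorname{int}K$. With $v$ and $\nu$ from Lemma 4.1,
$$0\le\int q\,d\nu=(\mu(K)-2k)\int_Sqv\le0 .$$
Thus $\nu$ vanishes on $\{q>0\}$.

Let $\Omega$ be the component of $\{q>0\}$ containing $\operatorname{int}K$. On the connected set $\Omega\cap S$, the function $v$ is a nonnegative, nonzero solution of $\Delta_Sv+\mu(K)v=0$. It is therefore positive there. So $\Omega\subseteq K$, and $K=\operatorname{cl}\Omega$.

If $q$ had at least two positive eigenvalues, then $\Omega=-\Omega$, and the convex cone $K$ would be the whole space. Hence $q$ has exactly one positive eigenvalue, and $K$ is ellipsoidal. ■

## 5. Optimality conditions with a single generalized Hessian

We can now state the main result.

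**THEOREM 5.1** *Let $C\subset\mathbf R^n$ be a closed convex pointed cone with nonempty interior, and let $L:\mathbf R^m\to\mathbf R^n$ be linear, with $\Lambda\ne\{0\}$. The following are equivalent.*

(a) *Whenever $f$ is of class $C^{1,1}$ at a local weakly efficient solution $x^0$ and $f'(x^0)=L$, some $H\in\partial^2f(x^0)$ satisfies* (S).

(b) *For all such $f$ and $x^0$, there are $H\in\partial_R^2f(x^0)$ and $\lambda\in\Lambda\setminus\{0\}$ with $\lambda H(u,u)\ge0$ for every $u\in K$.*

(c) *Either $\dim K\le1$, or $d=1$ and $K$ is ellipsoidal, or $d=2$ and $K$ is a subspace.*

*If* (c) *fails, then* (a) *fails for a function $f=L+g$, with $g$ homogeneous, for which $0$ is a local efficient solution.*

The proof needs two constructions, which we give first. Both use the following observation. If a subspace $V\subseteq Y$ meets $\operatorname{int}D$, then $D\cap V$ is a pointed cone whose interior in $V$ is $V\cap\operatorname{int}D$.

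**LEMMA 5.1** *Suppose that $d\ge2$, $\dim K\ge2$ and $K$ is not a subspace. There is a homogeneous $C^{1,1}$ map $g:\mathbf R^m\to Y$ such that $g(K)$ misses $-\operatorname{int}D$, while every $H\in\partial^2g(0)$ has a descent direction.*

*Proof.* Take a plane $V\subseteq Y$ meeting $\operatorname{int}D$, with coordinates in which $D\cap V=\mathbf R^2_+$. With $t^\pm=\max\{\pm t,0\}$, put
$$G(x_1,x_2)=\big(x_1x_2-(x_1^-)^2,\ -x_1x_2-(x_1^+)^2\big).$$
On the half-plane $x_2\ge0$, at least one component of $G$ is nonnegative. The generalized Hessians of $G$ at $0$ are
$$H_s(u,u)=2\big(u_1u_2-su_1^2,\ -u_1u_2-(1-s)u_1^2\big),\qquad0\le s\le1.$$
Both components are negative at $u=(4,1)$ if $s\ge\frac12$, and at $u=(-4,1)$ if $s\le\frac12$.

Since $K$ is not a subspace, some linear functional $\ell_2$ is nonnegative on $K$ and positive on its relative interior. As $\dim K\geq2$, there are independent $a,b\in K$ with $\ell_2(a)=\ell_2(b)=1$. Choose a linear functional $\ell_1$ with $\ell_1(a)=4$ and $\ell_1(b)=-4$. Then $g=G\circ(\ell_1,\ell_2)$ has the required properties. ■

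**LEMMA 5.2** *The conclusion of Lemma 5.1 also holds if $d\ge3$ and $K$ is a subspace of dimension at least two.*

*Proof.* Take a three-dimensional subspace $V\subseteq Y$ meeting $\operatorname{int}D$. Identify $V$ with $\mathbf R\times\mathbf C$ so that $D\cap V=\{(s,sy):s\ge0,\ y\in D_0\}$, where $D_0$ is a planar convex body.

By the theorem of John (1948), we may assume that the unit disc is the ellipse of largest area in $D_0$, and then $D_0\subseteq\{|y|\le2\}$. This inclusion is proper. So there are an arc $J$ and $\eta>0$ such that $re^{i\theta}\notin D_0$ whenever $\theta\in J$ and $r\ge2-\eta$.

Choose a smooth periodic $\kappa\ge0$, supported in $J$, with mean value $\bar\kappa>0$. Choose a smooth periodic $\alpha$ with $\alpha''=2(\kappa''+\kappa-\bar\kappa)$. Define $G:\mathbf C\to V$ by
$$G(re^{i\theta})=r^2\Big(1+\varepsilon\alpha(\theta),\ 2\big(1+\varepsilon\alpha(\theta)-\varepsilon\kappa(\theta)\big)e^{i\theta}\Big).$$
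For $r>0$, the ratio of the second component to the first has argument $\theta$. Its modulus equals $2$ outside $J$ and tends uniformly to $2$ as $\varepsilon\to0$. Hence, for small $\varepsilon>0$, the map $G$ takes no value in $\operatorname{int}D$.

We claim that for small $\varepsilon>0$, every $H\in\partial^2G(0)$ has $H(u,u)\in\operatorname{int}D$ for some $u$. Every such $H$ has the form
$$H=(H_0,H_1)=\int G''(e^{i\theta})\,dp(\theta),$$
with $p$ a probability measure. Put $m_j=\int e^{ij\theta}dp$. Consider the set $Z$ of pairs $(p,u)$ with $|u|=1$ and $\operatorname{Re}(m_1\bar u)=0$. It is compact for the weak topology on measures, and every $p$ occurs in it. Since $D_0$ contains the unit disc, it suffices to show that
$$\Psi(\varepsilon,p,u)=H_0(u,u)-|H_1(u,u)|>0\quad\text{on }Z.$$

For $\varepsilon=0$ we have $G(z)=(|z|^2,2z|z|)$. Direct differentiation gives $H_0(u,u)=2$ and
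$$H_1(u,u)=3m_1+\tfrac32\bar m_1u^2-\tfrac12m_3\bar u^2 .$$
On $Z$ we have $\bar m_1u^2=-m_1$, so $|H_1(u,u)|\le\frac32|m_1|+\frac12\le2$. Thus $\Psi(0,\cdot)\ge0$. Equality requires $|m_1|=1$, which means that $p$ is a point mass at some $\theta$ and $u=\pm ie^{i\theta}$.

At such a pair, the second derivative of $r^2c(\theta)$ in the direction $u$ is $2c+c''$. With $\beta=\alpha-\kappa$, this gives
$$H_0(u,u)=2+\varepsilon(2\alpha+\alpha''),\qquad H_1(u,u)=2e^{i\theta}\big(1+\varepsilon(\beta+\beta''+2i\beta')\big).$$
Consequently
$$\partial_\varepsilon\Psi(0,p,u)=2\alpha+\alpha''-2(\beta+\beta'')=2\bar\kappa>0 .$$

Near these pairs $H_1(u,u)\ne0$, so $\partial_\varepsilon\Psi$ is jointly continuous there. By compactness, $\partial_\varepsilon\Psi>0$ on a neighbourhood of the zero set of $\Psi(0,\cdot)$, for all small $\varepsilon$. Outside this neighbourhood, $\Psi(0,\cdot)$ has a positive lower bound. Hence $\Psi>0$ on $Z$ for small $\varepsilon>0$, which proves the claim.

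Finally take a linear map $P:\mathbf R^m\to\mathbf C$ with $P(K)=\mathbf C$, and put $g=-G\circ P$. ■

*Proof of Theorem 5.1.* The implication (b) ⇒ (a) follows from Theorem 2.1.

(c) ⇒ (b). If $\dim K\le1$, apply Theorem 3.1 with $\sigma$ constant and equal to a vector of $K$ that spans $\operatorname{span}K$. If $d=2$ and $K$ is a subspace, then $K=\ker L$ because $C$ is pointed, and Theorem 3.2 applies.

It remains to treat the case where $d=1$ and $K$ is ellipsoidal of dimension $k\ge2$. Suppose (b) fails. Then the compact convex set $\{\lambda H|_X:H\in\partial_R^2f(x^0)\}$ misses the closed convex cone of forms nonnegative on $K$. The dual of this cone is $\mathcal A(K)$. So there is $A\in\mathcal A(K)$ with $\operatorname{tr}(A\,\lambda H|_X)\le-1$ for all these $H$. Adding to $A$ a small positive definite element of $\mathcal A(K)$, we make it positive definite and keep the traces negative. This contradicts Theorems 4.2 and 4.1(i).

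(a) ⇒ (c). Suppose (c) fails, so that $\dim K\ge2$.

If $d=1$, then $K$ is not ellipsoidal. Theorem 4.2 gives a positive definite $A\in\mathcal A(K)$ with $\mu(A^{-1/2}K)>2k$. For the function of Theorem 4.1(ii), no $\lambda H$ with $H\in\partial^2f(0)$ is nonnegative on $K$. So (a) fails.

If $d\ge2$, then Lemma 5.1 or Lemma 5.2 provides a map $g$. Take $e\in\operatorname{int}D$ and put
$$f(x)=Lx+g(x)+\tau|x|^2e,\qquad\tau>0.$$
By Lemma 3.2, $0$ is a local efficient solution. The bilinear maps having a descent direction form an open set, which contains the compact set $\partial^2g(0)$. For small $\tau$ it also contains $\partial^2f(0)$, so (a) fails. ■

The theorem also decides when the two quantifiers can be exchanged in the original condition of Guerraggio and Luc (2001), which has no multipliers.

**COROLLARY 5.1** *Fix $m$ and $C\subset\mathbf R^n$. The following property holds if and only if $m=1$ or $n\le2$: at every local weakly efficient solution of every $C^{1,1}$ function $f:\mathbf R^m\to\mathbf R^n$, there is $H\in\partial^2f(x^0)$ with $H(u,u)\notin-\operatorname{int}C$ for all $u\in K$.*

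*Proof.* Condition (S) implies the stated condition on $H$. If $m=1$, then (c) holds. If $n\le2$, there are two possibilities. Either $L=0$, so $K=\mathbf R^m$ and $d=n$. Or $L$ has rank one, so $d=1$ and $K$ is a hyperplane or a half-space. In both cases (c) holds.

If $m\ge2$ and $n\ge3$, take $L=0$. Then (c) fails, and (S) coincides with the stated condition. ■

## 6. Final remarks

The conditions above complement the directional condition of Ginchev, Guerraggio, Rocca (2004), and neither kind implies the other. For $f(x)=x|x|$ on $\mathbf R$, the set $\partial^2_Rf(0)=[-2,2]$ contains a nonnegative element, but $f''_R(0,-1)=\{-2\}$. The next example goes the other way.

**EXAMPLE 6.1** *Near $0\in\mathbf C$, let $f(z)=\operatorname{Re}\big(z^2e^{i\log\log(1/|z|)}\big)-\frac12|z|^2$, with $f(0)=0$. This function is of class $C^{1,1}$, and its tangent maps are $\operatorname{Re}(z^2e^{i\beta})-\frac12|z|^2$, $\beta\in\mathbf R$. So $f''_R(0,u)=[-3,1]$ for every unit vector $u$, and the directional condition is satisfied. Every Riemann Hessian has trace $-2$, so Theorem 3.2 excludes the point.*

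The positive results also apply to $C^{1,1}$ programs with finitely many inequality constraints. A local minimizer is weakly efficient for the vector formed by the objective and the active constraints, and $\Lambda$ is then the cone of Fritz John multipliers. Suppose the active gradients are independent. Theorem 5.1 gives one generalized Hessian of this vector for which the Hessian of the Lagrangian is nonnegative on the critical cone, provided at most two active constraints have zero multipliers. Example 4.1 shows that this can fail with three, even for linear constraints.

Finally, consider local *ideal* solutions, at which $f(x)-f(x^0)\in C$ for all $x$ near $x^0$. Here a single Hessian is available only in the elementary cases.

**THEOREM 6.1** *Fix $m$ and $C\subset\mathbf R^n$. Every local ideal solution of every $C^{1,1}$ function $f:\mathbf R^m\to\mathbf R^n$ admits $H\in\partial^2f(x^0)$ with $H(u,u)\in C$ for all $u$ if and only if $m=1$ or $n=1$.*

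*Proof.* At an ideal solution $L=0$, and tangent maps take values in $C$. For $n=1$ apply Lemma 2.1. For $m=1$, Taylor's formula for $\phi_\varepsilon$ shows that $2\phi(1)=H(1,1)$ for some $H\in\partial^2_Rf(x^0)$.

Now let $m,n\ge2$. Using a two-dimensional section of $C$ and ignoring all but two variables, we may assume $m=2$ and $C=\mathbf R^2_+$. Let $h\ge0$ be the even $C^1$ function with $h''=-1$ on $(0,3)$, $h''=\frac12$ on $(3,9)$, and $h=0$ on $[9,\infty)$. Put
$$f(x)=\big(x_2^2h(x_1/x_2),\ x_1^2h(x_2/x_1)\big),$$
extended by continuity. This map is of class $C^{1,1}$ and has an ideal solution at $0$. Almost everywhere, one of the two ratios has modulus at most one, so $\partial_1^2f_1+\partial_2^2f_2\le-\frac12$. Hence every $H\in\partial^2f(0)$ satisfies $H_1(e_1,e_1)+H_2(e_2,e_2)\le-\frac12$, and so takes a value outside $C$. ■
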